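# Oscillating iterates of the boundary-distance method on a convex quadratic semidefinite program

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Komatsu and Yamashita proved that their boundary-distance method for minimizing $f(X)$ over $0\preceq X\preceq I$ generates a convergent sequence when $f$ is strongly convex. We show that convexity is not enough, even for quadratic functions with quadratic growth and strict complementarity. We construct convex quadratics of a $6\times6$ matrix for which the iterates fail to converge from every initial point near $I/2$, when the initial radius is at least one and the stopping threshold is zero. The diameter of the set of accumulation points can be made arbitrarily close to that of the optimal set, and the objective error is of exact order $1/k$. In contrast, the iterates converge for linear objectives. They also converge for analytic objectives if they commute with the gradients or accumulate in the interior.

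**Keywords:** Semidefinite programming, Box constraint, Convergence of iterates, Counterexample

**AMS Classification:** 90C22, 90C25, 90C30

## 1 Introduction

Our subject is the behavior of iterates for the box-constrained semidefinite program (SDP)
$$
\min\ f(X)\quad\text{subject to}\quad X\in\mathcal F:=\{X\in\mathbb S^n:\ 0\preceq X\preceq I\},\tag{1}
$$
where $\mathbb S^n$ is the space of real symmetric matrices of order $n$. Stationarity is measured by
$$\underline f(X):=\min_{Y\in\mathcal F}\langle\nabla f(X)\mid Y-X\rangle .$$

Komatsu and Yamashita [5] extended the scaling of Coleman and Li [4] from vector bounds to (1). For twice continuously differentiable $f$, they proved that $\underline f(X^k)\to0$ [5, Theorem 3.7]. For strongly convex $f$, they deduced that $X^k$ itself converges [5, Corollary 3.8]. We ask how far the last assumption can be relaxed.

Experience with related methods suggests that convex quadratics should be safe. Descent methods with an angle condition and sufficient decrease have convergent bounded iterates on analytic functions [1]. Convergence of the iterates on quadratic programs has been studied for first-order affine scaling in [10]. On smooth convex problems with quadratic growth, the projected gradient method converges linearly [9].

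The closest negative results are of two kinds. Bolte and Pauwels [3] obtained nonconvergent sequences for steepest descent with exact line search and several other methods, and Bolte, Combettes and Pauwels [2] did so for the Frank–Wolfe method. Their examples interpolate infinitely many prescribed level sets. Muramatsu [7] and Muramatsu and Vanderbei [8] found linear SDPs on which affine scaling methods converge to nonoptimal points. These papers treat other algorithms, and we know of no earlier example of nonconvergence for the method of [5].

In this paper, we give such an example with $n=6$. The objective is a linear function plus two squares of affine functions. It has quadratic growth, and every accumulation point is a strictly complementary solution. Nevertheless, the iterates travel forever between neighborhoods of two diametrically opposite solutions, and the objective error is $\Theta(1/k)$. This happens for all initial points near $I/2$ and all initial radii $\Delta_0\ge1$. These include the choices $X^0=I/2$ and $\Delta_0=1$ of the experiments in [5].

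The example exploits the way the direction of [5] splits the gradient by the signs of its eigenvalues. Suppose that a tiny positive eigenvalue shares a block with an eigenvalue of order one. The method then removes a misalignment of size $s$ by shrinking an eigenvalue of $X$ at the rate $s^2$, without rotating its eigenvector appreciably. After about $s^{-2}$ iterations, $X$ has moved a distance of order one, however small $s$ is. We arrange that the tiny eigenvalue then changes sign, so that the motion restarts in the opposite direction with a smaller $s$.

Section 2 defines the objective function, and Section 3 proves nonconvergence in Theorem 3.4. Section 4 identifies cases in which the iterates do converge, and Section 5 lists remaining questions.

### 1.1 Notation and preliminaries

We write $\langle A\mid B\rangle=\operatorname{Trace}(A^TB)$, and $e_j$ is the $j$th unit vector. For $X\in\mathcal F$, let $G=\nabla f(X)$ and $\gamma=\|G\|_2$. Let $\Pi_+$ be the spectral projector of $G$ for its positive eigenvalues, and let $\Pi_-=I-\Pi_+$. The direction of [5] can be written as follows:
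$$
V_+=\Pi_+X\Pi_+,\qquad V_-=\Pi_-(I-X)\Pi_-,
$$
$$
D=V_+^{1/2}GV_+^{1/2}+V_-^{1/2}GV_-^{1/2}+\gamma(\Pi_+X\Pi_-+\Pi_-X\Pi_+),\qquad N=\langle G\mid D\rangle .\tag{2}
$$

**Algorithm 1.1** ([5, Algorithm 2.3] with stopping threshold zero). Choose $X^0\in\mathcal F$, $\Delta_0>0$, $0<\mu_1<\min\{1,\mu_2\}$ and $0<\theta_1<1<\theta_2$. Repeat the following steps, with $D,N,\gamma$ evaluated at $X^k$, as long as $N>0$.

1. Let $t_k$ minimize the second-order Taylor model of $t\mapsto f(X^k-tD)$ over $0\le t\le\min\{1/\gamma,\ \Delta_k/\|D\|_F\}$.
2. Let $r_k$ be the ratio of the actual decrease to the model decrease. Set $X^{k+1}=X^k-t_kD$ if $r_k\ge\mu_1$, and $X^{k+1}=X^k$ otherwise.
3. Set $\Delta_{k+1}$ to $\theta_1\Delta_k$ if $r_k<\mu_1$, to $\theta_2\Delta_k$ if $r_k>\mu_2$, and to $\Delta_k$ otherwise.

If $f$ is quadratic, then $r_k=1$, so every step is accepted and the radius never decreases. We use two facts from [5, Lemmas 2.2 and 3.5]:
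$$
X-tD\in\mathcal F\quad(0\le t\le1/\gamma),\qquad \underline f(X)\ge-n\sqrt N.\tag{3}
$$
We call $X^+=X-D/\gamma$ the *full step*. By (2), $X^+$ commutes with $\Pi_+$, and
$$
\begin{aligned}
\Pi_+X^+\Pi_+&=V_+^{1/2}(I-G/\gamma)V_+^{1/2}\preceq V_+,\\
\Pi_-(I-X^+)\Pi_-&=V_-^{1/2}(I+G/\gamma)V_-^{1/2}\preceq V_- .
\end{aligned}\tag{4}
$$
For $X\in\mathcal F$ and any vector $v$, we have $\|Xv\|\le\|X^{1/2}v\|$, and the same holds for $I-X$. In particular, $X_{jl}^2\le\min\{X_{jj},1-X_{jj}\}$ for $j\ne l$.

## 2 An objective function with switching eigenvalues

Let $n=6$. We call $2,5$ the *middle* indices and $1,3,4,6$ the *outer* indices. We name six entries of $X$:
$$
x_1=X_{12},\quad y_1=X_{22},\quad z_1=X_{23},\qquad x_2=X_{45},\quad y_2=X_{55},\quad z_2=X_{56}.
$$
The other eleven entries above the diagonal are called *minor*, and $\nu(X)$ is their largest absolute value.

Fix $0<\kappa\le10^{-3}$, and let $\eta>0$ be sufficiently small in terms of $\kappa$. Define
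$$
\begin{aligned}
L(X)&=X_{11}+(1-X_{33})+X_{44}+(1-X_{66}),\\
\ell_1(X)&=x_1+z_1+\eta(X_{46}-X_{13})-2\kappa\eta^2L(X),\\
\ell_2(X)&=x_2+z_2+2\eta X_{13}-\eta^2L(X),\\
f(X)&=L(X)+\eta\,\ell_1(X)^2+\kappa\eta\,\ell_2(X)^2 .
\end{aligned}\tag{5}
$$

In Sections 2 and 3, the constants in $O(\cdot)$ depend only on $\kappa$. The relation $u\asymp v$ means that $u/v$ lies between two positive constants of this kind. A term $o(1)$ tends to zero as $\eta\to0$, uniformly in everything except $\kappa$.

**Lemma 2.1.** *The function $f$ is a convex quadratic with minimum zero on $\mathcal F$. Its optimal set $\mathcal F^*=\{X\in\mathcal F:L(X)=0\}$ has diameter $\sqrt2$ in the Frobenius norm, and*
$$f(X)\ge\tfrac12\operatorname{dist}(X,\mathcal F^*)^2\qquad(X\in\mathcal F).$$
*Every solution whose submatrix on $\{2,5\}$ has both eigenvalues in $(0,1)$ is strictly complementary.*

**Proof:** Given $X\in\mathcal F$, keep its submatrix on $\{2,5\}$ and replace the outer rows and columns by those of $\operatorname{diag}(0,0,1,0,0,1)$. The resulting matrix $X^*$ is feasible, and $L,\ell_1,\ell_2$ vanish there. Since $X^2\preceq X$ and $(I-X)^2\preceq I-X$, we obtain
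$$\|X-X^*\|_F^2\le2L(X)\le2f(X).$$
Thus $\mathcal F^*$ is a copy of the $2\times2$ matrix box, whose diameter is $\sqrt2$.

At a solution, the gradient is $\Lambda_0-\Lambda_1$, with multipliers $\Lambda_0=e_1e_1^T+e_4e_4^T$ and $\Lambda_1=e_3e_3^T+e_6e_6^T$. Under the eigenvalue assumption, both $X^*+\Lambda_0$ and $I-X^*+\Lambda_1$ are positive definite. □

Put $a=(a_1,a_2)=(\eta\ell_1,\kappa\eta\ell_2)$. Differentiation gives
$$
G=\bigoplus_{i=1}^2\begin{pmatrix}\lambda&a_i&-c_i\\ a_i&0&a_i\\-c_i&a_i&-\lambda\end{pmatrix},\qquad
\begin{aligned}c_1&=\eta(a_1-2a_2),\\ c_2&=-\eta a_1,\\ \lambda&=1-4\kappa\eta^2a_1-2\eta^2a_2 .\end{aligned}\tag{6}
$$

**Lemma 2.2.** *Let $X\in\mathcal F$ and $L=L(X)\le\eta$. Then $\|a\|=O(\eta\sqrt L)$. There is a block-diagonal orthogonal matrix $P=I+O(\|a\|)$, depending on $a$ with Lipschitz constant $O(1)$, such that $P^TGP=\operatorname{diag}(g_1,\dots,g_6)$ and the following hold.*

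(a) *$g_1,g_4=\lambda+O(L)$, $\ g_3,g_6=-\lambda+O(L)$, and $g_2,g_5=O(L^{3/2})$.*

(b) *If $a_1\ne0$, then $g_2$ has the sign of $a_1-2a_2$. If $a_2\ne0$, then $g_5$ has the sign of $-a_1$.*

(c) *$P=I+\Omega+O(L)$, where $\Omega_{jl}=G_{jl}/(g_l^\circ-g_j^\circ)$ for distinct $j,l$ in the same block, the other entries of $\Omega$ are zero, and $g^\circ=(1,0,-1,1,0,-1)$.*

**Proof:** Every off-diagonal entry of $X$ with an outer index is at most $\sqrt L$ in absolute value. This gives the bound on $a$. Each block of (6) is $\operatorname{diag}(1,0,-1)+O(\|a\|)$, so its eigenvalues are simple and its eigenvectors are smooth in $a$. Part (c) is their first-order expansion. The characteristic polynomial of the $i$th block is
$$g^3-(\lambda^2+2a_i^2+c_i^2)g+2a_i^2c_i ,$$
which gives (a) and (b). □

Let $J_+=\{j:g_j>0\}$, and let $J_-$ be its complement. We always have $1,4\in J_+$ and $3,6\in J_-$. A pair of indices is *separated* if it has one member in each set.

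**Reflection.** Let $Q$ be the permutation matrix that exchanges $1$ with $3$ and $4$ with $6$, and define $T(X)=I-QXQ^T$. This involution preserves $\mathcal F$, $L$ and $\nu$, and it maps
$$(x_i,y_i,z_i)\ \mapsto\ (-z_i,\,1-y_i,\,-x_i).$$
The function $f\circ T$ is (5) with the signs of the $L$-terms in $\ell_1,\ell_2$ reversed. By (2), $T$ maps a run of Algorithm 1.1 for $f$ to a run for $f\circ T$ in which zero eigenvalues are assigned to $J_+$.

The proofs of Lemmas 2.2 and 3.1–3.3 use neither the signs of these $L$-terms nor the rule for zero eigenvalues. We may therefore apply those lemmas to reflected runs as well.

## 3 Nonconvergence properties

### 3.1 Behavior of one iteration

We work in the $T$-invariant region
$$
\mathcal R=\{X\in\mathcal F:\ 0<L(X)\le\eta,\ \ |X_{25}|\le\sqrt{L(X)},\ \ \kappa^2\le y_1,y_2\le1-\kappa^2\}.
$$

**Lemma 3.1.** *Let $X\in\mathcal R$ and $L=L(X)$, and suppose that the radius is at least one.*

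(a) *Algorithm 1.1 takes the full step, and*
$$\|a(X^+)-a(X)\|^2=O(\eta^2)\,\bigl(f(X)-f(X^+)\bigr).$$

(b) *If $j=l$ or the pair $\{j,l\}$ is not separated, then $X^+_{jl}=X_{jl}+O(L)$. If the pair is separated, then, according to the entry concerned,*
$$
x_i^+=-y_ia_i+O(L),\qquad z_i^+=-(1-y_i)a_i+O(L),
$$
*or $X^+_{jl}=O(\eta\|a\|+L)$ for a minor entry.*

(c) *Up to errors $O(\nu(X^+)^2+L^{3/2})$, we have*
$$
X^+_{11}\le\frac{(x_1^+)^2}{y_1},\quad 1-X^+_{33}\le\frac{(z_1^+)^2}{1-y_1},\quad X^+_{44}\le\frac{(x_2^+)^2}{y_2},\quad 1-X^+_{66}\le\frac{(z_2^+)^2}{1-y_2}.
$$

**Proof:** We first derive (b) and (c) for the full step, and then show that this step is taken.

Put $X^\circ=\operatorname{diag}(0,y_1,1,0,y_2,1)$ and $Z=P^TXP$. Both $X$ and $Z$ equal $X^\circ+O(\sqrt L)$. Hence the block $B=Z_{J_+J_-}$ is $O(\sqrt L)$. For $j=1,4$,
$$\sqrt{Z_{jj}}=\|X^{1/2}Pe_j\|\le\sqrt{X_{jj}}+\|Pe_j-e_j\|=O(\sqrt L).$$
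In the same way, $1-Z_{33}$ and $1-Z_{66}$ are $O(L)$. By Lemma 2.2(a), the semidefinite matrices $V_\pm^{1/2}GV_\pm^{1/2}$ have trace $O(L)$, and hence norm $O(L)$. With $E=D/\gamma$ and the indices ordered by $J_+,J_-$, we obtain
$$
P^TEP=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}+O(L).\tag{7}
$$

*Part (b).* By Lemma 2.2(c),
$$Z=X+(X^\circ\Omega-\Omega X^\circ)+O(L).$$
By (7), the full step deletes the separated entries of $Z$ and changes the others by $O(L)$. Conjugating back subtracts $X^\circ\Omega-\Omega X^\circ$, again up to $O(L)$. Thus the unseparated entries of $X$ change by $O(L)$, while the separated entries become
$$-(X^\circ_{jj}-X^\circ_{ll})\Omega_{jl}+O(L).$$
The main term is $-y_ia_i$ for $x_i$, $-(1-y_i)a_i$ for $z_i$, $c_1/2$ for $X_{13}$, $c_2/2$ for $X_{46}$, and zero across the two blocks. This proves (b).

*Part (c).* Let $R=(Z_{J_+J_+})^{1/2}$, $A=\{1,4\}$ and $M=J_+\setminus A$. Since $R\succeq Z_{J_+J_+}$, we have $R_{MM}\succeq(\kappa^2/2)I$. Also, $\|Re_j\|=\sqrt{Z_{jj}}=O(\sqrt L)$ for $j\in A$.

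For $j\in A$, let $v_j$ equal $e_j$ on $A$ and $-R_{MM}^{-1}R_{Mj}$ on $M$. If $M$ is empty, take $v_j=e_j$. Then $Rv_j$ vanishes on $M$, and on $A$ it is a column of the Schur complement of $R_{MM}$. Therefore
$$
v_j=e_j+O(\sqrt L),\qquad \|Rv_j\|\le\|R_{AA}\|_2=O(\sqrt L).\tag{8}
$$
We have $1-g_l/\gamma=O(L)$ for $l\in A$. Extend $v_j$ by zeros and put $w=Pv_j$. Then (4) and (8) give $w^TX^+w=O(L^2)$.

Write $w=e_j+u$ with $u=O(\sqrt L)$. By (b), $X^+=X^\circ+O(\sqrt L)$ and $X^+_{AA}=O(L)$. Hence
$$
\begin{aligned}
w^TX^+w&=X^+_{jj}+\sum_{l\notin A}\bigl(2u_lX^+_{jl}+X^\circ_{ll}u_l^2\bigr)+O(L^{3/2})\\
&\ge X^+_{jj}-\sum_{l\notin A}\frac{(X^+_{jl})^2}{X^\circ_{ll}}-O(L^{3/2}).
\end{aligned}
$$
This proves the inequalities for $j=1,4$. The same argument with $I-X$ and $J_-$ proves the other two.

*Part (a).* The two diagonal blocks of (2) make nonnegative contributions to $N$. Thus
$$N\ge\sum_{j,l\in J_+}g_jg_lR_{jl}^2\ge\tfrac14\|R_{AA}\|_F^2 .$$
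Convexity and (3) give $L\le f(X)\le-\underline f(X)\le6\sqrt N$. Since $Z^2\preceq Z$, we have $BB^T\preceq R^2$. For $j\in A$, (8) now yields
$$
\|B^Te_j\|\le\|Rv_j\|+\|v_j-e_j\|\,\|B\|_2=O(\sqrt N+L)=O(\sqrt N).
$$
The same argument with $I-Z$ bounds the columns of $B$ indexed by $3$ and $6$.

By (7), $E=P^TEP+O(L)$. Consequently, every entry of $E$ except $E_{25}=E_{52}$ is $O(\sqrt N)$. This exceptional entry does not occur in $\ell_1$ or $\ell_2$, so their linear parts take values $O(\sqrt N)$ at $E$. It follows that
$$
a(X^+)-a(X)=O(\eta\sqrt N),\qquad f(X-\tau E)=f(X)-\tau N/\gamma+\tau^2\,O(\eta N).\tag{9}
$$
Here $\gamma=1+o(1)$, so this quadratic in $\tau$ is strictly decreasing on $[0,1]$, with total decrease at least $N/2$. Finally, $\|E\|_F=O(\sqrt L)<1$, so the radius permits $\tau=1$. □

### 3.2 Behavior of one phase

Put $m_1=y_1$ and $m_2=1-y_2$. For $0<s\le\eta^3$, we call $X\in\mathcal F$ a *launch point of scale $s$* if
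$$
\begin{gathered}
L(X)\le9s^2,\qquad \tfrac13\le m_1,m_2\le1-2\kappa^2,\qquad z_1\ge-\sqrt\eta\,s,\\
\max\{|x_1-2sm_1|,\ |x_2-s(1-m_2)|,\ |z_2-sm_2|,\ \nu(X)\}\le\sqrt\eta\,s .
\end{gathered}\tag{10}
$$
Superscripts on scalars will indicate the iteration. The next lemma describes the slow motion that follows a launch point.

**Lemma 3.2.** *Let $X^p$ be a launch point of scale $s$, and let $\Delta_p\ge1$. There is an index $K\ge p+2$ with $K-p\asymp s^{-2}$ and the following properties.*

(a) *For $p\le k\le K$, we have $X^k\in\mathcal R$ and $L(X^k)\asymp s^2$. The set $J_+$ is $\{1,2,4\}$ for $p\le k<K$, and $\{1,4\}$ for $k=K$.*

(b) *We have $a_1^{K-1}\ge2a_2^{K-1}$ and $a_1^K\le2a_2^K$. At $X^K$,*
$$3\kappa^2\le m_1\le m_2/2,\qquad m_2\le2\kappa^{1/3},\qquad z_2\asymp s,\qquad a_2\asymp\eta s,\qquad a_2\le\eta s .$$

**Proof:** We track four vectors that are almost annihilated by $X$ or $I-X$. Put $\zeta=e_1-2se_2$, $\xi=e_6+se_5$, and
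$$
\phi(X)=\max\{\|X^{1/2}\zeta\|,\ \|X^{1/2}e_4\|,\ \|(I-X)^{1/2}\xi\|,\ \|(I-X)^{1/2}e_3\|\}.
$$

*The first step.* By (10), $L(X^p)\ge x_1^2\ge s^2/4$, so $X^p\in\mathcal R$. Moreover,
$$a_1^p\ge\eta s(2/3-o(1)),\qquad a_2^p=\kappa\eta s(1+o(1)).$$
Hence $J_+=\{1,2,4\}$. By Lemma 3.1(b), the quantities $x_1-2sm_1$, $z_2-sm_2$, $z_1$, $x_2$ and $\nu$ are all $O(\sqrt\eta\,s)$ at $X^{p+1}$. Lemma 3.1(c) then gives
$$\phi(X^{p+1})=O(\sqrt\eta\,s).\tag{11}$$
For instance, at $X^{p+1}$,
$$\zeta^TX\zeta=X_{11}-4sx_1+4s^2m_1\le(x_1-2sm_1)^2/m_1+O(\eta s^2),$$
and the other three vectors are treated in the same way.

*The stopping index.* Consider two conditions on $X^k$:

- (A) $\phi(X^k)\le\eta^{1/4}s$ and $\kappa^2\le m_1,m_2\le1-\kappa^2$;
- (B) $2\in J_+$.

Under (A), the quantities $x_1-2sm_1$, $z_2-sm_2$, $z_1$ and $x_2$ are $o(s)$, because each is, up to sign, a coordinate of $X\zeta$, $(I-X)\xi$, $(I-X)e_3$ or $Xe_4$. Condition (A) also gives $L\asymp s^2$. Therefore
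$$
a_1=2\eta sm_1(1+o(1)),\qquad a_2=\kappa\eta sm_2(1+o(1)).\tag{12}
$$
In particular, $a_1,a_2>0$ and $5\in J_-$.

Let $K$ be the first index after $p$ at which (A) or (B) fails. Both hold at $p+1$, by (11) and (12). Inductively, for $p<k<K$, the pair $\{2,5\}$ was separated in the preceding step, so $X^k_{25}=o(s)$. Hence $X^k\in\mathcal R$, $J_+=\{1,2,4\}$, and the full step is taken. At these iterates, $P=I+O(\eta s)$.

*The decrease of $m_1$ and $m_2$.* Fix $p<k<K$ and put $u=V_+^{1/2}e_2$. Since $V_+=m_1e_2e_2^T+O(s)$, uniform continuity of the square root gives $u_2=\sqrt{m_1}+o(1)$. For $v\in\{\zeta,e_4\}$, we have $\|\Pi_-v\|=O(\eta s)$, and so
$$
|u^Tv|\le\|V_+^{1/2}v\|=\|X^{1/2}\Pi_+v\|\le\phi(X^k)+\|\Pi_-v\|=o(s).
$$
Thus $u_1=2s\sqrt{m_1}+o(s)$ and $u_4=o(s)$. By Lemma 2.2(a),
$$u^TGu=\sum_{j\in J_+}g_j\,(u^TPe_j)^2=4s^2m_1+o(s^2).$$
The remaining terms of (2) contribute $o(s^2)$ to $D_{22}$. Indeed, $\|\Pi_-e_2\|=O(\eta s)$, while $\Pi_+X\Pi_-=O(s)$ and $V_-^{1/2}GV_-^{1/2}=O(s^2)$.

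The same calculation applies to $V_-^{1/2}e_5$, using $\xi$ and $e_3$. We obtain
$$
m_1^{k+1}=m_1^k\bigl(1-(4+o(1))s^2\bigr),\qquad m_2^{k+1}=m_2^k\bigl(1-(1+o(1))s^2\bigr).
$$
Since (A) bounds $m_1$ from below, $K$ is finite and $K-p=O(s^{-2})$. With $\tau_k=s^2(k-p)$, it follows that
$$
m_1^k=m_1^pe^{-4\tau_k}(1+o(1)),\qquad m_2^k=m_2^pe^{-\tau_k}(1+o(1))\qquad(p\le k\le K).\tag{13}
$$

*The persistence of the four vectors.* Let $\Pi^k$ be the projector $\Pi_+$ at $X^k$, and put $d_k=\|\Pi^k-\Pi^{k-1}\|_2$ for $p<k<K$. The set $J_+$ does not change in this range, so $d_k=O(\|a^k-a^{k-1}\|)$. By Lemma 3.1(a) and the Cauchy–Schwarz inequality,
$$
\sum d_k^2=O(\eta^2)f(X^p)=O(\eta^2s^2),\qquad \sum d_k=O(\eta).\tag{14}
$$

Fix $v\in\{\zeta,e_4\}$ and let $\psi_k=\|(X^{k+1})^{1/2}\Pi^kv\|$ for $p\le k<K$. We use (4) and the fact that $X^k$ commutes with $\Pi^{k-1}$. For $p<k<K$,
$$
\begin{aligned}
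\psi_k^2&\le\|(X^k)^{1/2}\Pi^kv\|^2\\
&\le\|(X^k)^{1/2}\Pi^{k-1}\Pi^kv\|^2+\|(I-\Pi^{k-1})\Pi^kv\|^2\\
&\le\bigl(\psi_{k-1}+d_k\|(I-\Pi^k)v\|\bigr)^2+d_k^2\|v\|^2 .
\end{aligned}
$$
Recall that $\|(I-\Pi^k)v\|=O(\eta s)$. Induction with the triangle inequality in $\mathbb R^2$, followed by (11) and (14), gives
$$
\psi_k\le\Bigl(\psi_p^2+\|v\|^2\sum d_j^2\Bigr)^{1/2}+O(\eta s)\sum d_j=O(\sqrt\eta\,s).
$$
Hence $\|(X^{k+1})^{1/2}v\|=O(\sqrt\eta\,s)$. The second line of (4) gives the same bound for $I-X$ and the vectors $\xi,e_3$. In particular, $\phi(X^K)=O(\sqrt\eta\,s)$.

*The end of the phase.* Condition (B) at $K-1$ implies $a_1^{K-1}\ge2a_2^{K-1}$. By (12) and (13),
$$e^{-3\tau_K}\ge\kappa\,(m_2^p/m_1^p)(1-o(1))\ge\kappa/4 .$$
Thus $m_i^K\ge\frac14(\kappa/4)^{4/3}\ge3\kappa^2$. Also $m_i^K\le m_i^p+O(s^2)\le1-\kappa^2$, so (A) holds at $K$. As before, $X^K\in\mathcal R$.

It is therefore (B) that fails at $K$. This gives $J_+=\{1,4\}$ and $a_1^K\le2a_2^K$. Now (12), used at $K-1$ and $K$, yields $m_1^K=\kappa m_2^K(1+o(1))$. By (13),
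$$\kappa/4\le e^{-3\tau_K}\le4\kappa .$$
The remaining assertions follow from this, (12) and (13). □

The next two iterations restore the launch conditions in reflected form. The new errors will be $O(\eta)$ relative to the new scale, which is smaller than the tolerance $\sqrt\eta$ in (10). Errors therefore do not accumulate from one phase to the next.

**Lemma 3.3.** *In the setting of Lemma 3.2, put $s'=a_2^K$. Then $X^{K+1}\in\mathcal R$ and $L(X^{K+1})\asymp s^2$, and $T(X^{K+2})$ is a launch point of scale $s'$.*

**Proof:** Since $s'\asymp\eta s$ and $s\le\eta^3$, we have
$$s^2=O(\eta^2s'),\qquad s^3=O(\eta s'^2).\tag{15}$$

Both $X^{K-1}$ and $X^K$ result from steps with $J_+=\{1,2,4\}$. By Lemma 3.1(b), their entries $z_1,x_2,X_{13},X_{46}$ are $O(\eta s)$, and their entries $x_1,z_2$ differ by $O(s^2)$. Hence
$$a^K-a^{K-1}=O(\eta^2s)=O(\eta s').$$
Together with the first two inequalities of Lemma 3.2(b), this shows that both $a^{K-1}$ and $a^K$ equal $(2s',s')+O(\eta s')$.

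Let $y_i$ denote $y_i^K$. These entries change by only $O(s^2)$ in the steps considered here. We claim that the following table holds, with errors $O(\eta s')$ in its last four columns.

| iterate | $J_+$ | $x_1$ | $z_1$ | $x_2$ | $z_2$ |
|---|---|---|---|---|---|
| $X^K$ | $\{1,4\}$ | $x_1^K$ | $-2s'(1-y_1)$ | $-s'y_2$ | $z_2^K$ |
| $X^{K+1}$ | $\{1,4,5\}$ | $-2s'y_1$ | $-2s'(1-y_1)$ | $-s'y_2$ | $z_2^K$ |
| $X^{K+2}$ | | $0$ | $-2s'(1-y_1)$ | $-s'y_2$ | $-s'(1-y_2)$ |

The entries of $X$ in the first two rows follow from Lemma 3.1(b). At $X^{K+1}$, the same lemma gives $L=O(s^2)$ and $X_{13},X_{46},X_{25}=O(\eta s')$. Since $L\ge z_2^2\asymp s^2$, we have $X^{K+1}\in\mathcal R$. Substitution into (5) gives
$$
a_1^{K+1}=-2\eta s'(1+O(\eta)),\qquad a_2^{K+1}=s'(1+O(\eta)).
$$
Lemma 2.2(b) then yields $J_+=\{1,4,5\}$, and Lemma 3.1(b) yields the last row.

We next check the minor entries. The entries $X_{14}$ and $X_{36}$ are $O(s^2)$ by feasibility. Each of the other nine is separated at one of the iterations $K-1,K,K+1$:

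- $\{1,3\},\{1,6\},\{3,4\},\{4,6\}$ are always separated;
- $\{2,5\},\{2,6\}$ are separated at $K-1$;
- $\{1,5\},\{2,4\}$ are separated at $K$;
- $\{3,5\}$ is separated at $K+1$.

At these iterations $\|a\|=O(s')$. Each such entry therefore becomes $O(\eta s')$ and stays so. Thus $\nu(X^{K+2})=O(\eta s')$.

By Lemma 3.1(c) and (15),
$$L(X^{K+2})\le s'^2\bigl(4(1-y_1)+1+o(1)\bigr)\le9s'^2 .$$
The reflection replaces $m_i$ by $1-m_i$, which lies in $[\frac13,1-2\kappa^2]$ by Lemma 3.2(b). It maps the last row of the table to the form required in (10), with errors $O(\eta s')\le\sqrt\eta\,s'$. □

### 3.3 Behavior of the whole sequence

**Theorem 3.4.** *Let $0<\kappa\le10^{-3}$. For every sufficiently small $\eta>0$, there is a neighborhood $\mathcal U$ of $I/2$ in $\mathbb S^6$ with the following property. If Algorithm 1.1 is applied to (5) with $X^0\in\mathcal U$ and $\Delta_0\ge1$, then it takes infinitely many full steps, and the following hold.*

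(a) *The sequence $\{X^k\}$ has an accumulation point within Frobenius distance $3\kappa^{1/3}$ of each of the solutions*
$$\operatorname{diag}(0,0,1,0,1,1)\quad\text{and}\quad\operatorname{diag}(0,1,1,0,0,1).$$
*The set of accumulation points thus has diameter at least $\sqrt2-6\kappa^{1/3}$, while the optimal set has diameter $\sqrt2$.*

(b) *Every accumulation point is a strictly complementary optimal solution. The sequence $\operatorname{Trace}(X^k)$ does not converge.*

(c) *There are $c,C>0$, depending only on $\kappa$ and $\eta$, such that*
$$c/k\le f(X^k)-\min_{\mathcal F}f\le C/k\qquad(k\ge1).$$

**Proof:** Put $s_0=2\kappa\eta^3$, and first take $X^0=I/2$. Then
$$a=(-2s_0,-s_0),\qquad c_1=0,\qquad c_2=2\eta s_0,\qquad D=G/2 .$$
The characteristic polynomials in the proof of Lemma 2.2 give $\gamma^2=\lambda^2+8s_0^2$, and (6) gives $\|G\|_F^2<4\gamma^2$. Hence $\|D/\gamma\|_F<1$.

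Along $-D/\gamma$, the initial slope of $f$ is $-2+o(1)$ and the curvature is $O(\eta)$. The full step is therefore taken, and $X^1=I/2-G/(2\gamma)$. At this point,
$$
y_1=y_2=\tfrac12,\qquad x_1=z_1=\frac{s_0}{\gamma},\qquad x_2=z_2=\frac{s_0}{2\gamma},\qquad \nu=\frac{\eta s_0}{\gamma},
$$
and $L=2(1-\lambda/\gamma)=8s_0^2(1+o(1))$. Since $\gamma=1+O(s_0)$, all inequalities in (10) hold strictly with $s=s_0$.

The map $D$ is continuous at $I/2$, even though the projectors need not be. Indeed, as $X\to I/2$, we have $V_\pm^{1/2}-\Pi_\pm/\sqrt2\to0$ and $\Pi_+X\Pi_-\to0$. Consequently, for all $X^0$ in a neighborhood $\mathcal U$ of $I/2$, the first step is full and $X^1$ is a launch point of scale $s_0$.

We now apply Lemmas 3.2 and 3.3 alternately to the run and to its reflection. This produces indices $1=p_0<p_1<\cdots$ and scales $s_j$ such that $T^j(X^{p_j})$ is a launch point of scale $s_j$, and
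$$
s_{j+1}\asymp\eta s_j,\qquad p_{j+1}-p_j\asymp s_j^{-2},\qquad f(X^k)\asymp L(X^k)\asymp s_j^2\quad(p_j\le k<p_{j+1}).
$$
Summing the geometrically growing phase lengths gives $p_{j+1}\asymp s_j^{-2}$. Since $s_{j+1}\asymp\eta s_j$, part (c) follows.

All iterates after $X^0$ lie in $\mathcal R$, and $L(X^k)\to0$. Every accumulation point is therefore of the form $\operatorname{diag}(0,y_1,1,0,y_2,1)$ with $\kappa^2\le y_i\le1-\kappa^2$. By Lemma 2.1, it is optimal and strictly complementary.

At the index $K$ of an even phase, Lemma 3.2(b) gives $y_1\le2\kappa^{1/3}$ and $1-y_2\le2\kappa^{1/3}$. It also gives
$$\operatorname{Trace}(X^K)=3+m_1-m_2+O(s_j^2)\le3-\kappa^2 .$$
In an odd phase, the same statements hold for $T(X^K)$, so that $\operatorname{Trace}(X^K)\ge3+\kappa^2$. This proves (a) and completes (b). □

**Remark 3.5.** The oscillation is not caused by the radius update. By (9) and the analysis of the first step, the same sequence results from the fixed step $1/\gamma$ and from exact line search on $[0,1/\gamma]$.

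The assumption $\Delta_0\ge1$ is needed only to start near $I/2$. Later steps have length $O(\sqrt\eta)$. Given any $\Delta_0>0$, we can therefore decrease $\eta$ and start from the interior points of $\mathcal F$ near the matrix $X^1$ above. These form a nonempty open set of launch points, from which the iterates again fail to converge.

## 4 Cases in which the iterates converge

For convex $f$, the results of [5] already imply convergence whenever the minimizer is unique, since $f(X^k)-\min_{\mathcal F}f\le-\underline f(X^k)\to0$. The next theorem shows that three further features of our example are necessary for an analytic counterexample: nonlinearity, noncommuting iterates, and accumulation on the boundary. Parts (b) and (c) use the telescoping argument of Absil, Mahony and Andrews [1].

**Theorem 4.1.** *Let $n$ be arbitrary, and let $\{X^k\}$ be an infinite sequence generated by Algorithm 1.1. Then $\sum_k\|X^{k+1}-X^k\|_F<\infty$ in each of the following cases.*

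(a) *$f$ is linear.*

(b) *$f$ is real analytic near $\mathcal F$, and $X^k$ commutes with $\nabla f(X^k)$ for every $k$.*

(c) *$f$ is real analytic near $\mathcal F$, and some accumulation point $\bar X$ satisfies $0\prec\bar X\prec I$.*

**Proof:** Set $t_k=0$ for rejected steps.

In case (a), the projectors $\Pi_\pm$ are constant. The matrices $V_\pm$ decrease in the semidefinite order, so their increments are summable. The block $\Pi_+X^k\Pi_-$ is multiplied by $1-t_k\gamma\in[0,1]$ at each step, so its increments are summable too.

For the other cases, let $h_k=f(X^k)-\lim_jf(X^j)$. A minimizer of the quadratic model has model decrease at least $t_kN(X^k)/2$. Hence
$$h_k-h_{k+1}\ge\tfrac12\mu_1t_kN(X^k).$$
We may assume that $h_k>0$, since otherwise the sequence is eventually constant. Suppose that, for some $\vartheta\in[\frac12,1)$ and $C>0$,
$$
\|D(X^k)\|_F\le C\sqrt{N(X^k)},\qquad h_k^{\vartheta}\le C\sqrt{N(X^k)}.\tag{16}
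$$
Then concavity gives
$$
h_k^{1-\vartheta}-h_{k+1}^{1-\vartheta}\ge(1-\vartheta)h_k^{-\vartheta}(h_k-h_{k+1})\ge\frac{(1-\vartheta)\mu_1}{2C^2}\|X^{k+1}-X^k\|_F .\tag{17}
$$
To verify (16), we use the inequality of Łojasiewicz [6]: if $F$ is analytic near $\bar U$, then $|F(U)-F(\bar U)|^\vartheta\le C\|\nabla F(U)\|_F$ near $\bar U$, for some $\vartheta\in[\frac12,1)$ and $C>0$.

In case (b), diagonalize $X^k$ and $G$ simultaneously, with eigenvalues $\chi_i$ and $g_i$. Then $D$ has eigenvalues $v_ig_i$, where $v_i\in\{\chi_i,1-\chi_i\}$. Thus $\|D\|_F^2\le N=\sum v_ig_i^2$.

The function $F(U)=f(\sin^2U)$ is analytic on $\mathbb S^n$. At $U^k=\arcsin\sqrt{X^k}$, commutation gives $\nabla F(U^k)=\sin(2U^k)\,G$, and hence
$$\|\nabla F(U^k)\|_F^2=4\sum\chi_i(1-\chi_i)g_i^2\le4N .$$
The accumulation points of $\{U^k\}$ form a compact set on which $F=\lim_jf(X^j)$. Covering it by finitely many Łojasiewicz neighborhoods gives (16) for all large $k$. We then sum (17).

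In case (c), there is $\delta>0$ such that $V_\pm\succeq\delta\Pi_\pm$ near $\bar X$. There we have $N\ge\delta\|G\|_F^2$, and (2) bounds $\|D\|_F$ by a constant times $\|G\|_F$. So (16) holds in a ball around $\bar X$. Choose $k$ with $X^k$ sufficiently close to $\bar X$ and $h_k$ sufficiently small. Summing (17) shows that the later iterates never leave the ball and have finite total length. □

Case (b) covers Functions 1–4 and 7 in the experiments of [5]. When these runs start from $I/2$, all iterates and gradients are, in exact arithmetic, polynomials in the data matrix $C_1$. Those tests could therefore not have displayed the behavior of Theorem 3.4.

## 5 Conclusions and Future Directions

Strong convexity in [5, Corollary 3.8] cannot be replaced by convexity, even together with a quadratic objective, quadratic growth and strict complementarity. These assumptions do not ensure an objective error of $o(1/k)$ either. The failure persists under perturbation of the initial point, the oscillation can span almost the whole optimal set, and degree two is the lowest possible.

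Our result concerns the infinite sequence in exact arithmetic. It is consistent with the stationarity theorem of [5], and a run with a positive stopping threshold still terminates. We have not computed an explicit admissible value of $\eta$, and we do not know whether $n=6$ is the smallest order for such an example. It would also be useful to find a modification of the blocks $V_\pm^{1/2}GV_\pm^{1/2}$ that keeps the feasible step range in (3) and guarantees convergence of the iterates for all analytic objectives.
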